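# The Cost of Null Controllability from a Thin Age Class for a Degenerate Structured Population Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear population model structured by age, size and position. Newborns inherit the size of their parent, and the diffusion may degenerate, at an order less than two, at both ends of the habitat. The control acts on a proper subinterval of the habitat, on a fixed range of sizes, and on an age class of width $\varepsilon$ lying below the fertile ages. We prove that, as $\varepsilon\to0$, the logarithm of the cost of null controllability has exact order $\varepsilon^{-1/2^{N-1}}$, where $N\ge1$ is an explicit count of the generations within reach of the control. With less than one generation within reach, null controllability fails for small $\varepsilon$. Thus each further generation halves the exponent, and the controlled range of sizes limits how often this can happen. Without size structure, the cost becomes polynomial in $1/\varepsilon$ after $\log_2\log(1/\varepsilon)$ generations, but not after any fixed smaller fraction of that number. The lower bounds rest on a quantitative form of Titchmarsh's convolution theorem.

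## 1. Well-posedness and main results

Many populations can be treated only during a brief juvenile stage. In age-structured models with diffusion, an arbitrarily short stage before reproduction is known to suffice for null controllability. We ask how expensive the control becomes when the stage is short, and whether waiting for several generations makes it cheaper.

We work with the model of Simporé, El gantouh and Biccari [22], which belongs to the class described by Webb [24]:

$$
\begin{cases}
\partial_ty+\partial_ay+\partial_sy-k(x)\partial_x^2y-b(x)\partial_xy+(\mu_1(a)+\mu_2(s))y=m_\varepsilon u,\\
y(0,a,s,t)=y(1,a,s,t)=0,\\
y(x,0,s,t)=\int_0^A\beta(a)y(x,a,s,t)\,da,\\
y(x,a,0,t)=0,\qquad y(x,a,s,0)=y_0(x,a,s).
\end{cases}\tag{1.1}
$$

The variables are position $x\in(0,1)$, age $a\in(0,A)$, size $s\in(0,S)$ and time $t\in(0,T)$. The function $m_\varepsilon$ is the indicator of
$$\omega\times(a_1,a_1+\varepsilon)\times(s_1,s_2),\qquad 0\le s_1<s_2\le S.$$
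No sign constraint is imposed on $u$ or $y$. Our demographic hypotheses are the following.

- **(H1)** $0\le\mu_1\in L^1_{\rm loc}([0,A))$ and $0\le\mu_2\in L^1_{\rm loc}([0,S))$.
- **(H2)** $0\le\beta\in L^\infty(0,A)$, and $\beta$ is not almost everywhere zero.
- **(H3)** $\beta=0$ on $(0,\hat a)$ for some $\hat a>a_1\ge0$.

We always take $0<\varepsilon\le\varepsilon_0:=\min\{1,(\hat a-a_1)/2\}$.

**Assumption 1.1.** The coefficient $k$ is measurable, $C^{-1}(x(1-x))^M\le k(x)\le C$ for some $C>0$ and $M\in[0,2)$, and $b/k\in L^1(0,1)$. The set $\omega$ is a nonempty open subinterval of $(0,1)$, different from $(0,1)$.

This covers the coefficients of [22]. Indeed, the condition $xk'\le M_1k$ used there makes $k/x^{M_1}$ nonincreasing, and the endpoint $1$ is symmetric. Put
$$\gamma(x)=\exp\int_{1/2}^x\frac bk,\qquad \sigma=\frac k\gamma,\qquad H=L^2\big((0,1);dx/\sigma\big).$$
For $f\in H^1_0(0,1)$ we have
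$$|f(x)|^2\le x(1-x)\|f'\|_{L^2}^2.\tag{1.2}$$
Since $x(1-x)/\sigma$ is integrable, $H^1_0(0,1)$ embeds compactly in $H$. The form $\int\gamma|f'|^2$ on $H^1_0(0,1)$ therefore defines a nonnegative self-adjoint operator $-L$ with compact resolvent, and $Lf=\sigma(\gamma f')'=kf''+bf'$.

The results also apply to the usual multidimensional model.

**Assumption 1.2** (alternative to Assumption 1.1). The habitat is a smooth bounded connected open set $\Omega$ of a Euclidean space, $H=L^2(\Omega)$, and the diffusion operator $L$ is the Dirichlet or Neumann Laplacian. The set $\omega\subset\Omega$ is open, nonempty and not dense.

The renewal law preserves size, so $c=s-t$ is constant along each line of descent. We call the individuals with a given $c$ a *cohort*. Let $\pi_1(a)=e^{-\int_0^a\mu_1}$ and $\pi_2(s)=e^{-\int_0^s\mu_2}$. For $c>0$ and $t<S-c$, set
$$w(a,t)=\frac{\pi_2(c)}{\pi_2(c+t)}\,y(\cdot,a,c+t,t),\qquad v(a,t)=\frac{\pi_2(c)}{\pi_2(c+t)}\,(m_\varepsilon u)(\cdot,a,c+t,t).\tag{1.3}$$
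Then $w$ solves the Lotka–McKendrick system with diffusion
$$\partial_tw+\partial_aw-Lw+\mu_1w=\mathbf 1_\omega v,\qquad w(0,t)=\int_0^A\beta w\,da,\qquad w(\cdot,0)=w_0.\tag{1.4}$$
With $z=w/\pi_1$, $g=v/\pi_1$ and $K=\beta\pi_1$, this becomes
$$\partial_tz+\partial_az-Lz=\mathbf 1_\omega g,\qquad z(0,t)=\int_0^AK(a)z(a,t)\,da.\tag{1.5}$$

Solutions are understood in the mild sense: Duhamel's formula holds along almost every line $t-a=\text{const}$. The births $z(0,\cdot)$ then solve a linear Volterra equation with bounded kernel. This gives existence, uniqueness and the bound $\|w(\cdot,t)\|\le Ce^{Ct}(\|w_0\|+\|v\|)$. Cohorts with $c<0$ enter through $s=0$ with zero data and are treated in the same way. Integrating in $c$ shows that (1.1) is well posed in $L^2((0,A)\times(0,S);H)$. Unmarked norms of states and controls are $L^2$ norms with values in $H$.

**Definition 1.1.** The *maximal age of fertility* is $\bar a=\max\operatorname{supp}\beta\in(\hat a,A]$. The *cost of null controllability* of (1.1) is
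$$\mathcal C_\varepsilon(T)=\sup_{\|y_0\|\le1}\ \inf\{\|u\|:\ y(T)=0\}\in[0,+\infty].$$

By duality, $\mathcal C_\varepsilon(T)^2$ is the best constant in the final-state observability inequality for the adjoint system. For $T\ge S$ the free solution vanishes, so $\mathcal C_\varepsilon(T)=0$. For $T<S$, define
$$\rho=\max\{0,\ A-\bar a-a_1\},\qquad \ell(T)=\min\{T-s_1-\rho,\ \ T-(S-s_2),\ \ s_2-s_1\}.$$

**Theorem 1.1.** *Assume (H1)–(H3) and either Assumption 1.1 or Assumption 1.2. Let $0<T<S$.*

*(a) If $\ell(T)<\bar a$, then for all small $\varepsilon$ the system (1.1) is not null controllable in time $T$.*

*(b) If $N=\lfloor\ell(T)/\bar a\rfloor\ge1$, there is $C>0$ such that, for all small $\varepsilon$,*
$$\exp\Big(C^{-1}\varepsilon^{-1/2^{N-1}}\Big)\ \le\ \mathcal C_\varepsilon(T)\ \le\ \exp\Big(C\,\varepsilon^{-1/2^{N-1}}\Big).$$
*The lower bound holds for the null controls of one nonnegative initial state that does not depend on $\varepsilon$.*

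Informally, $N$ is the number of times the slowest line of descent crosses the controlled age class while the control can act on it. For example, with $A=\bar a=1$, $S=10$ and $(s_1,s_2)=(3,7)$, the theorem gives:

| $T$ | $(0,4)$ | $[4,5)$ | $[5,6)$ | $[6,7)$ | $[7,10)$ |
|---|---|---|---|---|---|
| order of $\log\mathcal C_\varepsilon(T)$ | $+\infty$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/8}$ |

The improvement stops because $N\le(s_2-s_1)/\bar a$. Without the size variable it continues indefinitely. Let $\mathcal C^0_\varepsilon(T)$ be the cost for (1.4) with controls supported in $(a_1,a_1+\varepsilon)\times(0,T)$.

**Theorem 1.2.** *Assume (H1)–(H3) and either Assumption 1.1 or Assumption 1.2. For every $T>0$, statements (a) and (b) hold for (1.4) and $\mathcal C^0_\varepsilon(T)$, with $T-\rho$ in place of $\ell(T)$. Moreover, if $T_\varepsilon=\bar a\log_2\log(1/\varepsilon)$, then*
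$$\lim_{\varepsilon\to0}\frac{\log\mathcal C^0_\varepsilon(\alpha T_\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}+\infty,&0<\alpha<1,\\ 1/2,&\alpha\ge1.\end{cases}$$

Let us place these results in the literature. The controllability of age-structured models with diffusion goes back to Ainseba and Aniţa [1], and Hegoburu and Tucsnak [8] treated controls acting at all ages. Maity, Tucsnak and Zuazua [13, 14] showed that an arbitrarily short age interval before fertility suffices, by applying a parabolic observability inequality along characteristics. Models with size are studied in [6, 20, 21, 22]. Olive [18] recently obtained the minimal control time for a nonlocal age-structured model without diffusion, under the Fattorini–Hautus condition.

The closest work is [22], continued in [20]. For controlled ages $(a_1,a_2)$, it proves that (1.1) is null controllable when $T>A-a_2+a_1+S-s_2+s_1$, provided that $\max\{s_1,S-s_2\}<\min\{a_2,\hat a\}-a_1$. This condition excludes thin age classes unless all sizes are controlled. The proof observes the adjoint state on an auxiliary band $(a_1,a_1+\delta)$ with a constant $c_1e^{c_2/\delta}$, and the blow-up of the constant is noted in [22, Remark 2.1]. That remark prompted our question.

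Shrinking age intervals were considered, as a route to birth control, in [7] without diffusion and in [3] with diffusion. Shrinking spatial supports for the heat equation are studied in [11]. We know of no earlier matching bounds for the cost of control from a thin age class in the presence of diffusion.

The contributions of this paper are as follows.

- We find the exact order of $\log\mathcal C_\varepsilon(T)$, including at the times where it changes. The rate $e^{C/\varepsilon}$ given by the method of [13, 14, 22] is sharp only when $N=1$.
- We obtain a necessary and sufficient condition, $\ell(T)\ge\bar a$, for null controllability in time $T<S$ from arbitrarily thin age classes at $a_1$. No smallness of $s_1$ or $S-s_2$ is required.
- The lower bound holds for every fertility satisfying (H2)–(H3). Births average over parents treated at different times, so signed controls could conceivably exploit cancellations between lines of descent. We show that this cannot improve the exponent.

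The upper bound is a finite version of the Lebeau–Robbiano iteration [9], with one step per generation. A single step is close to the impulse control of Phung, Wang and Xu [19]. Using Gaussian estimates to bound control costs from below is classical; see Miller [16]. The new ingredient is an estimate that carries smallness one generation backwards through the renewal equation. We do not identify the constants in the exponents.

Section 2 collects the properties of $L$ that we use. Section 3 estimates the cost for one cohort and then proves the two theorems.

## 2. A spectral inequality

We complexify $H$ when convenient. Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-L$, with orthonormal eigenfunctions $\phi_j$ and $\phi_1\ge0$. Let $E_\Lambda=\operatorname{span}\{\phi_j:\lambda_j\le\Lambda\}$, and let $\Pi_\Lambda$ be the orthogonal projection onto $E_\Lambda$.

**Proposition 2.1.** *Under Assumption 1.1 or 1.2, there are a nonempty open subset $J$ of the habitat and constants $C,d>0$ such that, for all $\Lambda\ge1$ and $\tau>0$,*
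$$\dim E_\Lambda\le C\Lambda^C,\tag{2.1}$$
$$\|\mathbf 1_Je^{\tau L}\mathbf 1_\omega\|\le e^{-d/\tau},\tag{2.2}$$
$$\|f\|\le Ce^{C\sqrt\Lambda}\|\mathbf 1_Of\|\qquad\text{for }f\in E_\Lambda\text{ and }O\in\{\omega,J\}.\tag{2.3}$$

Under Assumption 1.2, take for $J$ a ball at positive distance from $\omega$. The three statements are then Weyl's bound, the Davies–Gaffney estimate and the Lebeau–Robbiano spectral inequality; for the last, see [10] (Dirichlet) and [12] (Neumann).

In one dimension, (2.3) is known for nondegenerate measurable coefficients [2] and for $(x^\alpha f')'$ [4]. We give a proof under Assumption 1.1. It uses finite speed of propagation as in [5], and a generalized Taylor expansion of the kind used in the flatness method [15].

*Proof under Assumption 1.1.*

**Step 1: proof of (2.1).** The functions $\phi_j/\sqrt{\lambda_j}$ are orthonormal for the form $\int\gamma|f'|^2$. Bessel's inequality and (1.2) give $\sum_j\phi_j(x)^2/\lambda_j\le Cx(1-x)$. Integrating against $dx/\sigma$ yields $\sum_j1/\lambda_j<\infty$, so $\dim E_\Lambda\le C\Lambda$.

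**Step 2: proof of (2.2).** Let $f$ be a finite sum of eigenfunctions. Put $F=\cos(t\sqrt{-L})f$, $\mathcal E=|F_t|^2/\sigma+\gamma|F_x|^2$ and $k_*=\|k\|_\infty^{1/2}$. Then
$$\partial_t\mathcal E=2\partial_x\operatorname{Re}(\gamma F_x\overline{F_t}),\qquad 2\gamma|F_xF_t|\le k_*\mathcal E.$$
If $[x_0-R,x_0+R]\subset(0,1)$, the energy at time $t$ in $\{|x-x_0|<R-k_*|t|\}$ is therefore at most its value at $t=0$. By density, this holds for all $f\in H^1_0(0,1)$.

Hence $F$ vanishes in this cone whenever $f$ vanishes on its base. A second density argument extends this conclusion to $f\in H$. So, for open intervals $I\Subset O\subset(0,1)$, there is $t_0>0$ such that
$$\mathbf 1_I\cos(t\sqrt{-L})=\mathbf 1_I\cos(t\sqrt{-L})\mathbf 1_O\qquad(-t_0\le t\le t_0).\tag{2.4}$$
Take $O$ disjoint from $\omega$ and $J=I$. The formula $e^{\tau L}=(4\pi\tau)^{-1/2}\int_{\mathbb R}e^{-t^2/4\tau}\cos(t\sqrt{-L})\,dt$ gives (2.2) with $d=t_0^2/4$.

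**Step 3: local bounds on $L^nf$.** Now let $I\Subset O$ be arbitrary nonempty open intervals. Let $f\in E_\Lambda$ with $\|f\|=1$, and put $\delta=\|\mathbf 1_Of\|\le1$. The entire function
$$t\mapsto\mathbf 1_I\cos(t\sqrt{-L})f=\sum_{n\ge0}\frac{t^{2n}}{(2n)!}\mathbf 1_IL^nf$$
has norm at most $e^{|t|\sqrt\Lambda}$. By (2.4), its norm is at most $\delta$ on $[-t_0,t_0]$.

Fix $R>t_0$. The two-constants theorem in $\{|t|<2R\}\setminus[-t_0,t_0]$ bounds the norm by $\delta^\vartheta e^{2R\sqrt\Lambda}$ on $|t|=R$, with $\vartheta=\vartheta(R,t_0)>0$. Cauchy's estimates give
$$\|\mathbf 1_IL^nf\|\le(2n)!\,R^{-2n}\delta^\vartheta e^{2R\sqrt\Lambda}.\tag{2.5}$$

**Step 4: proof of (2.3).** Fix $x_0\in I$ and set
$$\mathcal Vh(x)=\int_{x_0}^x\frac1{\gamma(x')}\int_{x_0}^{x'}\frac{h(x'')}{\sigma(x'')}\,dx''\,dx'.$$
For $x<x_0$, the function $X(x)=\int_x^{x_0}r^{-M/2}dr$ is bounded because $M<2$. It satisfies $(r-x)r^{-M/2}\le X(x)-X(r)$ for $x<r<x_0$. Thus
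$$|\mathcal Vh(x)|\le C\int_x^{x_0}(r-x)r^{-M}|h(r)|\,dr\le C\int_x^{x_0}(X(x)-X(r))\,|h(r)|\,|X'(r)|\,dr.$$
The side $x>x_0$ is symmetric. By induction, $\|\mathcal V^nh\|_\infty\le C_1^{2n}\|h\|_\infty/(2n)!$ for some constant $C_1$.

For $h\in E_\Lambda$, the function $h^\flat=h-\mathcal VLh$ lies in the span of $1$ and $\int_{x_0}^x1/\gamma$. Equivalence of norms on this two-dimensional space gives
$$\|h^\flat\|_\infty\le C\|\mathbf 1_Ih^\flat\|\le C(\|\mathbf 1_Ih\|+\|\mathbf 1_ILh\|).$$
Iterating the identity $h=h^\flat+\mathcal VLh$ yields $f=\sum_{n\ge0}\mathcal V^n(L^nf)^\flat$. The remainder tends to zero because $\|L^nf\|_\infty\le C\Lambda^{n+1/2}$ by (1.2). Choosing $R>\max\{C_1,t_0\}$ in (2.5), we obtain
$$\|f\|_\infty\le C\delta^\vartheta e^{2R\sqrt\Lambda}.$$
On the other hand, (1.2) gives
$$1=\int_0^1\frac{|f|^2}\sigma\le\|f\|_\infty^{2-M}\|f'\|_{L^2}^M\int_0^1\frac{(x(1-x))^{M/2}}{\sigma}\le C\Lambda\|f\|_\infty^{2-M}.$$
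Together these inequalities give $\delta\ge C^{-1}e^{-C\sqrt\Lambda}$. ∎

For $h\in(0,1]$ and $U\in\mathcal L(H,L^2(0,h;H))$, write
$$G_Uf=e^{hL}f+\int_0^he^{(h-t)L}\mathbf 1_\omega(Uf)(t)\,dt.$$

**Lemma 2.1.** *There is $C>0$ with the following properties, for all $h\in(0,1]$ and $\Lambda\ge1$.*

*(i) Some $U$ satisfies $\Pi_\Lambda G_U=0$, $\|U\|\le Ch^{-1/2}e^{C\sqrt\Lambda}$ and $\|G_U\|\le Ce^{C\sqrt\Lambda}$.*

*(ii) Some $U$ satisfies $G_U=0$ and $\|U\|\le Ce^{C/h}$.*

*Proof.* By (2.3), the operator $\Pi_\Lambda\mathbf 1_\omega$ on $E_\Lambda$ has an inverse $W$ with $\|W\|\le Ce^{C\sqrt\Lambda}$. The choice $(Uf)(t)=-h^{-1}We^{tL}\Pi_\Lambda f$ proves (i).

Statement (ii) is Miller's theorem [17]: if $-L$ is nonnegative and self-adjoint, the inequality (2.3) for $\omega$ implies null controllability from $\omega$ in every time $h\le1$, with cost at most $Ce^{C/h}$. ∎

## 3. A two-sided estimate of the cost

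We first consider (1.4) with controls supported in
$$(a_1,a_1+\varepsilon)\times(t_-,t_+),\qquad0\le t_-<t_+\le T,$$
and we put
$$\ell_0=\min\{t_+,\ T-\rho\}-t_-,\qquad\Theta=T+1.\tag{3.1}$$
The hypotheses (H1)–(H3) and one of Assumptions 1.1 and 1.2 are in force. In Sections 3.1 and 3.2, all constants are independent of $T$, $t_\pm$, $\varepsilon$ and $N$.

### 3.1. The upper bound

**Proposition 3.1.** *Let $N\ge1$ be an integer with $\ell_0\ge N\bar a$. For every $w_0$ there is a control $v$ such that $w(\cdot,T)=0$ and*
$$\|v\|\le e^{C\Theta}\,\varepsilon^{-1/2}\exp\big(C\varepsilon^{-2^{1-N}}\big)\|w_0\|.$$

*Proof.* We work with (1.5).

**Step 1: one treatment for each generation.** Let $h=\varepsilon/2$, and set
$$\Lambda_n=\Lambda_*\,\varepsilon^{-2^{\,n+1-N}},\qquad1\le n\le N,$$
with $\Lambda_*\ge1$ to be fixed. Then
$$\sqrt{\Lambda_1}=\sqrt{\Lambda_*}\,\varepsilon^{-2^{1-N}},\qquad\sqrt{\Lambda_n}=\Lambda_{n-1}/\sqrt{\Lambda_*}\quad(n\ge2),\qquad\sqrt{\Lambda_N}\ge1/\varepsilon.$$
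For $n<N$, let $U_n$ be given by Lemma 2.1(i) with $\Lambda=\Lambda_n$. Let $U_N$ be given by Lemma 2.1(ii). There is $C_0$, independent of $\Lambda_*$, such that for all $n\le N$
$$\|U_n\|\le C_0\varepsilon^{-1/2}e^{C_0\sqrt{\Lambda_n}},\qquad\|e^{\varepsilon_0L}G_{U_n}\|\le C_0e^{C_0\sqrt{\Lambda_n}-\varepsilon_0\Lambda_n}.$$
Put $\nu_n=e^{-\varepsilon_0\Lambda_n/2}$ for $n<N$ and $\nu_N=0$, so that $1\ge\nu_1\ge\dots\ge\nu_N$. If $\Lambda_*$ is large enough, depending only on $C_0$ and $\varepsilon_0$, then
$$\|e^{\varepsilon_0L}G_{U_n}\|\le\nu_n\quad(n\ge1),\qquad\nu_{n-1}\|U_n\|\le C_0\varepsilon^{-1/2}\quad(n\ge2).\tag{3.2}$$

**Step 2: definition of the control.** Let $a_*=a_1+h$. Label the characteristic through $(a,t)$ by $\theta=t-a+a_*$, the time at which it has age $a_*$. Writing $B(t)=z(0,t)$, its starting value is
$$z_\theta=\begin{cases}(w_0/\pi_1)(a_*-\theta),&\theta<a_*,\\ B(\theta-a_*),&\theta>a_*.\end{cases}$$
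Let $I_n=(t_-+(n-1)\bar a,\ t_-+n\bar a]$ for $1\le n\le N$. On a characteristic with $\theta\in I_n$, we act during $(\theta-h,\theta)$ if $\theta-h\ge t_-$, and during $(\theta,\theta+h)$ otherwise. The control $g$ there is $U_n$ applied to the state at the beginning of that time interval. Elsewhere we take $g=0$.

In both cases the times lie in $(t_-,t_-+N\bar a)\subset(t_-,t_+)$ and the ages lie in $(a_1,a_1+\varepsilon)$. Each treatment ends by the age $\hat a-\varepsilon_0$. Hence, for $a\ge\hat a$, we have $z(a,t)=P(a,t)z_{t-a+a_*}$ with a strongly measurable family of operators satisfying
$$\|P(a,t)\|\le1,\qquad\|P(a,t)\|\le\nu_n\quad\text{if }t-a+a_*\in I_n.\tag{3.3}$$
The renewal condition becomes the Volterra equation
$$B(t)=\int_{\hat a}^{\bar a}K(a)P(a,t)z_{t-a+a_*}\,da.\tag{3.4}$$
Its unique solution defines $z$ and $g$. Since $K(a)\le\|\beta\|_\infty\pi_1(a-t)$ for $a>t$,
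$$\|B(t)\|\le\int_{\hat a}^{\bar a}K(a)\|z_{t-a+a_*}\|\,da\le\|\beta\|_\infty\Big(\int_0^t\|B\|+\sqrt A\,\|w_0\|\Big)\le e^{C\Theta}\|w_0\|,\tag{3.5}$$
where the last inequality follows from Gronwall's lemma.

**Step 3: estimate of the control.** Let $\theta\in I_n$ with $n\ge2$. Then $\theta>a_*$, so $z_\theta=B(\theta-a_*)$. The labels that occur in (3.4) at this time are $\theta-a\in I_{n-1}\cup I_n$. By (3.3) and (3.5),
$$\|z_\theta\|\le\nu_{n-1}e^{C\Theta}\|w_0\|.$$
Also $\int_{I_1}\|z_\theta\|^2d\theta\le e^{C\Theta}\|w_0\|^2$, because $\pi_1\ge\pi_1(\hat a)>0$ on $(0,a_*)$. Using (3.2) and $N\bar a\le T$, we get
$$\|v\|^2\le\|g\|^2\le\sum_{n=1}^N\|U_n\|^2\int_{I_n}\|z_\theta\|^2d\theta\le e^{C\Theta}\varepsilon^{-1}e^{2C_0\sqrt{\Lambda_1}}\|w_0\|^2.$$

**Step 4: extinction.** Characteristics with $\theta\in I_N$ carry the value zero after their treatment, which ends by time $T$. If $\theta>t_-+N\bar a$, the labels that contribute to $z_\theta$ lie in $(t_-+(N-1)\bar a,\ \theta-\hat a)$. Induction in steps of length $\hat a$ gives $z_\theta=0$ for all these $\theta$.

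Finally, every label present at time $T$ satisfies
$$\theta>T-A+a_1\ge T-\rho-\bar a\ge t_-+(N-1)\bar a.$$
Thus $z(\cdot,T)=0$. ∎

### 3.2. The lower bound

Let $r$ be the real number such that $\int_0^AK(a)e^{-(r+\lambda_1)a}da=1$, and put
$$w_*(a)=\pi_1(a)e^{-(r+\lambda_1)a}\phi_1.$$
The free solution of (1.4) starting from $w_*$ is $e^{rt}w_*$.

**Proposition 3.2.** *Suppose that $v$ steers $w_*$ to zero at time $T$.*

*(i) We have $\ell_0+\varepsilon\ge\bar a$ and $\|v\|\ge e^{-C\Theta}\varepsilon^{-1/2}$.*

*(ii) For every $\delta\in(0,\bar a/2]$ there is $C_\delta>0$ with the following property. If $N\ge1$ is an integer such that*
$$\ell_0+\varepsilon\le(N+1)(\bar a-\delta)\qquad\text{and}\qquad\varepsilon^{-2^{1-N}}\ge C_\delta\Theta^6,$$
*then*
$$\|v\|\ge\exp\Big(\frac{\varepsilon^{-2^{1-N}}}{C_\delta\Theta^2}\Big).$$

We write
$$\widehat f(\zeta)=\int_{\mathbb R}e^{\zeta t}f(t)\,dt,\qquad\xi=\operatorname{Re}\zeta,\qquad D_R=\{|\zeta|\le R,\ \xi\ge0\}.$$
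We shall use Titchmarsh's theorem [23]: if $f_1,f_2\in L^1(\mathbb R)$ are nonzero and their supports are bounded above, then
$$\max\operatorname{supp}(f_1*f_2)=\max\operatorname{supp}f_1+\max\operatorname{supp}f_2.$$
We also need a version at finite frequency. A bound $|\widehat f|\le e^{t\xi}$ on $D_R$ plays the role of the statement that $f$ vanishes after time $t$.

**Lemma 3.1.** *Let $K_1\ge0$ be integrable, with $\bar a\in\operatorname{supp}K_1\subset[0,\bar a]$. For each $\delta>0$ there are $\eta\in(0,1/2]$ and $R_\delta>0$ such that the following holds. Let $R\ge R_\delta$, $0\le\lambda\le\eta R$ and $t\in\mathbb R$. Let $F$ be holomorphic near $D_R$, with*
$$|F|\le1\ \text{ on }[-iR,iR],\qquad|\widehat{K_1}(\zeta-\lambda)F(\zeta)|\le e^{t\xi+\eta R}\ \text{ on }D_R.$$
*Then $|F(\zeta)|\le e^{(t-\bar a+\delta)\xi}$ on $D_{R/2}$.*

*Proof.* By odd reflection, the harmonic measure of the half-disc on the arc $\{Re^{i\varphi}:|\varphi|<\pi/2\}$ has density
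$$\mathsf P(\zeta,\varphi)=\frac2\pi\,\frac{(R^2-|\zeta|^2)\,\xi R\cos\varphi}{|Re^{i\varphi}-\zeta|^2\,|Re^{i\varphi}+\overline\zeta|^2}.$$
For $\zeta\in D_{R/2}$ this is comparable to $\xi R^{-1}\cos\varphi$. Hence, with an absolute constant $C_*$,
$$\mathsf P(\zeta,\varphi)\le C_*\frac\xi R\,\mathsf P(R/2,\varphi).\tag{3.6}$$
Choose $\eta\in(0,1/2]$ with $C_*(\bar a+3)\eta\le\delta$.

The entire function $\Gamma(\zeta)=\|K_1\|_{L^1}^{-1}e^{-\bar a\zeta}\widehat{K_1}(\zeta-\lambda)$ satisfies $|\Gamma|\le1$ for $\xi\ge0$. Since $K_1\ge0$, for $R$ large we have
$$\Gamma(R/2)\ge\|K_1\|_{L^1}^{-1}\,e^{-\bar a\lambda-\eta R/2}\int_{\bar a-\eta}^{\bar a}K_1\ \ge\ e^{-(\bar a+1)\eta R}.$$
As $\log|\Gamma|$ is subharmonic and nonpositive on the diameter,
$$\int_{-\pi/2}^{\pi/2}\mathsf P(R/2,\varphi)\log\frac1{|\Gamma(Re^{i\varphi})|}\,d\varphi\le(\bar a+1)\eta R.\tag{3.7}$$

Now consider the subharmonic function $\psi=\log|F|-(t-\bar a)\xi$. It is nonpositive on the diameter. For $R$ large, it is bounded above on the arc by the nonnegative function $2\eta R+\log(1/|\Gamma|)$. By (3.6) and (3.7), $\psi(\zeta)\le C_*(\bar a+3)\eta\,\xi\le\delta\xi$ on $D_{R/2}$. ∎

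*Proof of Proposition 3.2.*

**Step 1: a renewal equation on the whole line.** Extend $z$ by $e^{rt-(r+\lambda_1)a}\phi_1$ for $t<0$ and by zero for $t>T$, and extend $g$ by zero. Then (1.5) holds for all $t\in\mathbb R$. Put $a_2=a_1+\varepsilon<\hat a$. Along characteristics,
$$z(a,t)=e^{(a-a_2)L}z(a_2,t-a+a_2)\qquad(a\ge a_2),\tag{3.8}$$
$$z(a_2,t)=e^{a_2L}z(0,t-a_2)+\int_0^\varepsilon e^{\alpha L}\mathbf 1_\omega g(a_2-\alpha,t-\alpha)\,d\alpha.$$
Set $\chi(t)=e^{(r+\lambda_1)a_2-rt_-+(1-r)t}$ and
$$p(t)=\chi(t)z(a_2,t_-+t),\qquad\tilde g(\alpha,t)=\chi(t)g(a_2-\alpha,t_-+t-\alpha),\qquad K_1(a)=e^{(1-r)a}K(a).$$
Inserting (3.8) into the renewal condition, we find
$$p=q+V,\qquad q(t)=\int_{\hat a}^{\bar a}K_1(a)e^{aL}p(t-a)\,da,\qquad V(t)=\int_0^\varepsilon e^{\alpha L}\mathbf 1_\omega\tilde g(\alpha,t)\,d\alpha.\tag{3.9}$$
Moreover, $p(t)=e^t\phi_1$ for $t<0$ and $p(t)=0$ for $t>T$. The functions $\tilde g$ and $V$ vanish unless $0\le t\le t_+-t_-+\varepsilon$, and this upper limit is at most $\Theta$.

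Let
$$Z=\|p\|_{L^1(\mathbb R;H)}+\|\tilde g\|_{L^1((0,\varepsilon)\times\mathbb R;H)}\ge1.$$
The Cauchy–Schwarz inequality gives the first bound below. The second follows by applying Gronwall's lemma to $\|p(t)\|\le\|K_1\|_\infty\int_{-\infty}^t\|p\|+\|V(t)\|$:
$$\|\tilde g\|_{L^1}\le e^{C\Theta}\sqrt\varepsilon\,\|v\|,\qquad Z\le e^{C\Theta}(1+\|v\|).\tag{3.10}$$

**Step 2: the support of $p$.** We claim that
$$p(t)=0\quad\text{for a.e. }t>\ell_0+\varepsilon-\bar a.\tag{3.11}$$
First, $z(\cdot,T)=0$ and the operators $e^{\tau L}$ are injective. So (3.8) shows that $p(t)=0$ for $t>T-A+a_2-t_-$.

Next, let $p_j,q_j,V_j$ denote the components along $\phi_j$, so that $q_j=(e^{-\lambda_j\cdot}K_1)*p_j$. If $p_j\ne0$, Titchmarsh's theorem gives
$$\max\operatorname{supp}V_j=\max\operatorname{supp}(p_j-q_j)=\max\operatorname{supp}p_j+\bar a.$$
Hence $p(t)=0$ for $t>t_+-t_-+\varepsilon-\bar a$.

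Since $t_+\le T$, we have $\min\{t_+,T-A+\bar a+a_1\}=\min\{t_+,T-\rho\}$. The two bounds therefore give (3.11).

**Step 3: proof of (i).** Since $p(t)\ne0$ for $t<0$, (3.11) forces $\ell_0+\varepsilon\ge\bar a$.

The transforms $\widehat p$ and $\widehat q$ are holomorphic for $\xi>-1$, and
$$\widehat q_j(\zeta)=\widehat{K_1}(\zeta-\lambda_j)\,\widehat p_j(\zeta).\tag{3.12}$$
The function
$$\Phi(\zeta)=(\zeta+1)\widehat p_1(\zeta)=1+(\zeta+1)\int_0^\Theta e^{\zeta t}p_1(t)\,dt\tag{3.13}$$
extends to an entire function with $\Phi(-1)=1$. By the choice of $r$, we have $\widehat{K_1}(-1-\lambda_1)=1$. Letting $\zeta\to-1$ in $\widehat V_1=(1-\widehat{K_1}(\zeta-\lambda_1))\widehat p_1$ gives
$$0<\int_0^AaK(a)e^{-(r+\lambda_1)a}da=|\widehat V_1(-1)|\le\|\tilde g\|_{L^1}.$$
Together with (3.10), this proves (i).

**Step 4: going back one generation.** For $\xi\ge0$, (3.11) and (3.12) give
$$\|\widehat p(\zeta)\|\le Ze^{(\ell_0+\varepsilon-\bar a)\xi}\le Ze^{\Theta\xi},\qquad\|(1-\Pi_\Lambda)\widehat q(\zeta)\|\le CZe^{\Theta\xi-\hat a\Lambda}.\tag{3.14}$$
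We say that $\mathcal P(t,R)$ holds if
$$|\widehat p_j(\zeta)|\le Ze^{t\xi}\qquad\text{whenever }\lambda_j\le R\text{ and }\zeta\in D_R.$$
Let $\eta$ and $R_\delta$ be given by Lemma 3.1. Put $\kappa_0=\min\{1,d/2,\hat a\}$ and $\kappa=\eta\kappa_0/\Theta$. We show that there is $C'_\delta\ge1$ such that, for $t\ge0$ and $C'_\delta\Theta^4\le R\le\varepsilon^{-2}$,
$$\mathcal P(t,R)\ \Longrightarrow\ \mathcal P\big(t-\bar a+\delta,\ \kappa\sqrt R\big).\tag{3.15}$$

Assume $\mathcal P(t,R)$. Set $\Lambda=\sqrt R$, $\tau=1/\Lambda\ge\varepsilon$ and $R'=\kappa_0\Lambda/\Theta\le R$. Let $\zeta\in D_{R'}$, so that $\Theta\xi\le\kappa_0\Lambda$. We make three estimates.

Splitting at the eigenvalue $R$, and using (2.1) and (3.14), we have
$$\|e^{\tau L}\widehat p(\zeta)\|\le(\dim E_R)^{1/2}Ze^{t\xi}+Ze^{\Theta\xi-\Lambda}\le C\Lambda^CZe^{t\xi}.$$
By (2.2) and $\tau+\varepsilon\le2/\Lambda$,
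$$\|\mathbf 1_Je^{\tau L}\widehat V(\zeta)\|\le Ze^{\Theta\xi-d\Lambda/2}\le Z.$$
By (3.14),
$$\|(1-\Pi_\Lambda)\widehat q(\zeta)\|\le CZ.$$

Since $\widehat q=\widehat p-\widehat V$ and $t\ge0$, these estimates yield
$$\|\mathbf 1_Je^{\tau L}\Pi_\Lambda\widehat q(\zeta)\|\le C\Lambda^CZe^{t\xi}.$$
Apply (2.3) on $J$, and note that $\tau\lambda_j\le1$ for $\lambda_j\le\Lambda$. For some constant $C_2$, we obtain
$$|\widehat{K_1}(\zeta-\lambda_j)\,\widehat p_j(\zeta)|\le Ze^{t\xi+C_2\sqrt\Lambda}\qquad(\lambda_j\le\Lambda,\ \zeta\in D_{R'}).$$

If $C'_\delta$ is large, the inequality $\Lambda\ge\sqrt{C'_\delta}\,\Theta^2$ ensures that $C_2\sqrt\Lambda\le\eta R'$ and $R'\ge R_\delta$. Also $|\widehat p_j|\le Z$ on the imaginary axis. Lemma 3.1 therefore applies, with radius $R'$, to $F=\widehat p_j/Z$ for each $\lambda_j\le\eta R'$. Since $\kappa\sqrt R=\eta R'\le R'/2$, this proves (3.15).

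**Step 5: iteration.** For $0\le n\le N$, put
$$t_n=(N-n)(\bar a-\delta)-\delta,\qquad R_n=\kappa^2\varepsilon^{-2^{1-n}}.$$
Then $t_{n+1}=t_n-\bar a+\delta$ and $R_{n+1}=\kappa\sqrt{R_n}$. We have $t_n\ge0$ for $n<N$, because $\delta\le\bar a/2$. By the second hypothesis of (ii),
$$\varepsilon^{-2}\ge R_0\ge\dots\ge R_N\ge\eta^2\kappa_0^2C_\delta\Theta^4.$$
Choose $C_\delta$ so large that $\eta^2\kappa_0^2C_\delta\ge\max\{C'_\delta,\lambda_1,2\}$.

The first hypothesis of (ii) says that $\ell_0+\varepsilon-\bar a\le t_0$. So $\mathcal P(t_0,R_0)$ holds by (3.14). Applying (3.15) $N$ times gives $\mathcal P(-\delta,R_N)$.

**Step 6: conclusion.** Write $R=R_N$. On the circle $|\zeta|=R$, use (3.13) where $\xi\le0$ and $\mathcal P(-\delta,R)$ where $\xi\ge0$. This gives
$$|\Phi(\zeta)|\le(R+2)Z\,e^{-\delta\max\{\xi,0\}}.$$
Since $R\ge2$, the Poisson kernel of this disc at the point $-1$ is at least $1/(6\pi)$. Hence
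$$0=\log|\Phi(-1)|\le\log\big((R+2)Z\big)-\frac{\delta R}{3\pi}.$$
By (3.10),
$$\log(1+\|v\|)\ge\frac{\delta R}{3\pi}-\log(R+2)-C\Theta.$$
Recall that $R\ge\eta^2\kappa_0^2C_\delta\Theta^4$ and note that $3\pi<10$. After enlarging $C_\delta$, we get $\|v\|\ge e^{\delta R/10}$. As $R=\eta^2\kappa_0^2\Theta^{-2}\varepsilon^{-2^{1-N}}$, a last enlargement of $C_\delta$ proves (ii). ∎

### 3.3. Proof of the main results

*Proof of Theorem 1.1.* Cohorts with $c>S-T$ have left the domain by time $T$. Cohorts with $c<0$ remain zero if we do not act on them. For $c\in(0,S-T)$, the control acts between the times
$$t_-(c)=\max\{0,s_1-c\}\qquad\text{and}\qquad t_+(c)=\min\{T,s_2-c\}.$$
The quantity $\ell_0$ in (3.1) is then
$$\ell_0(c)=\min\{T-\rho,\ \ T-\rho-s_1+c,\ \ s_2-c,\ \ s_2-s_1\}.$$
It is continuous in $c$, and its infimum over $(0,S-T)$ is $\ell(T)$.

**Part 1: the upper bound in (b).** Every $c\in(0,S-T)$ satisfies $\ell_0(c)\ge N\bar a$. Apply Proposition 3.1 to $w_0=y_0(\cdot,\cdot,c)$. The resulting control is jointly measurable in $(c,a,t)$, because the construction depends measurably on $t_-(c)$ and (3.4) is solved by its Neumann series.

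Define $u$ by (1.3) on these cohorts and by zero on the others. Then $y(T)=0$. Since $\pi_2(c+t)\le\pi_2(c)$, integration in $c$ gives
$$\|u\|\le e^{C\Theta}\varepsilon^{-1/2}\exp\big(C\varepsilon^{-2^{1-N}}\big)\|y_0\|.$$
For fixed $T$, the prefactor can be absorbed in the exponential.

**Part 2: the lower bound in (b).** Since $\ell(T)<(N+1)\bar a$, there are $\delta\in(0,\bar a/2]$ and a compact interval $\mathcal I\subset(0,S-T)$ of positive length such that
$$\ell_0(c)+\delta\le(N+1)(\bar a-\delta)\qquad(c\in\mathcal I).$$
Take $y_0=\mathbf 1_{\mathcal I}(s)w_*(a)\ge0$, and let $u$ be any null control for it. For almost every $c\in\mathcal I$, the function $v=v_c$ in (1.3) steers $w_*$ to zero at time $T$. For small $\varepsilon$, Proposition 3.2(ii) applies to all these $c$. Hence
$$\|u\|^2\ge\pi_2(T+\max\mathcal I)^2\int_{\mathcal I}\|v_c\|^2dc\ge\pi_2(T+\max\mathcal I)^2\,|\mathcal I|\,\exp\Big(\frac{2\varepsilon^{-2^{1-N}}}{C_\delta\Theta^2}\Big).$$
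The prefactor is positive because $T+\max\mathcal I<S$.

**Part 3: proof of (a).** Let $\varepsilon<\bar a-\ell(T)$. Choose $\mathcal I$ so that $\ell_0(c)+\varepsilon<\bar a$ on $\mathcal I$, and define $y_0$ as in Part 2. If $t_-(c)<t_+(c)$, Proposition 3.2(i) shows that the cohort $c\in\mathcal I$ cannot be steered to zero. Otherwise the cohort is not controlled at all, and $w(\cdot,T)=e^{rT}w_*\ne0$. ∎

*Proof of Theorem 1.2.* Take $t_-=0$ and $t_+=T$, so that $\ell_0=T-\rho$. For fixed $T$, the assertions follow directly from Propositions 3.1 and 3.2. Now let $T=\alpha T_\varepsilon$. Then $e^{C\Theta}$ is bounded by a power of $\log(1/\varepsilon)$.

**Case 1: $\alpha\ge1$.** The integer $N=\lfloor(T-\rho)/\bar a\rfloor$ satisfies $2^{1-N}\le C/\log(1/\varepsilon)$, so $\varepsilon^{-2^{1-N}}$ stays bounded. Propositions 3.1 and 3.2(i) give $\mathcal C^0_\varepsilon(T)=\varepsilon^{-1/2+o(1)}$.

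**Case 2: $0<\alpha<1$.** Choose $\alpha'\in(\alpha,1)$ and $\delta\in(0,\bar a/2]$ with $\alpha'(\bar a-\delta)>\alpha\bar a$. Let $N=\lfloor\alpha'\log_2\log(1/\varepsilon)\rfloor$. For small $\varepsilon$ we have $\ell_0+\varepsilon\le(N+1)(\bar a-\delta)$ and
$$\varepsilon^{-2^{1-N}}\ge\exp\big((\log(1/\varepsilon))^{1-\alpha'}\big).$$
The right-hand side grows faster than every power of $\log(1/\varepsilon)$, while $\Theta=O(\log\log(1/\varepsilon))$. Proposition 3.2(ii) therefore applies, and it gives $\log\mathcal C^0_\varepsilon(T)/\log(1/\varepsilon)\to+\infty$. ∎
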